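# Learning Faster on a Price Ladder: Dynamic Pricing with a Misspecified Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller fits a linear model to demand that depends nonlinearly on features, and must choose prices from a finite ladder. Does the ladder make learning harder? Over $T$ periods the optimal regret with continuous prices is of order $\sqrt T$, while the guarantee given for a ladder by Nambiar, Simchi-Levi and Wang is of order $T^{2/3}$. We show that the ladder makes the problem statistically easier. If the best linear price has a bounded density, the minimax regret is $T^{1/3}$ up to logarithmic factors, with no smoothness assumption on the misspecified part of demand. With rung spacing $\delta$ and $m\le\sqrt T$ features, it is
$$\min\{\sqrt T,\;T^{1/3}\delta^{-2/3}\}+m^{3/4}T^{1/4}\delta^{1/2}.$$
We also determine it under weaker margin conditions and under none. The ladder does make the problem computationally harder. Unless sparse noisy parities are easy to learn, the best exponent for policies that run in time polynomial in $m$ and $T$ is $1/2$ with a bounded density and $1$ without any margin condition.

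*Key words:* revenue management; pricing; model misspecification; price ladder; minimax regret

## 1. Introduction

Many retailers sell only at a short list of prices, called a *price ladder*. A seller who is still learning demand has reason to see this as a handicap. With continuous prices she can experiment with ever smaller perturbations. On a ladder, every experiment moves the price by a full rung.

Nambiar et al. (2019) examine this issue when demand is linear in price and arbitrary in the features. Their random price shock (RPS) algorithm uses its own perturbations as an instrument for price. It competes with the best linear demand model at the optimal rate $\sqrt T$. For a ladder they state a bound of order $T^{2/3}$, and they attribute the difference to the failure of the first-order condition at rounded prices.

We ask whether the ladder is in fact a handicap. The following heuristic suggests the opposite. Suppose that after $t$ periods the price sensitivity is known to within $h$. The correct rung is then in doubt for a fraction of about $h$ of the customers, and for these customers two adjacent rungs should earn the same revenue to within $h$. Randomizing only their prices costs $h^2$ per period and produces about $th$ full-size shocks. This gives $h\approx(th)^{-1/2}$, so $h\approx t^{-1/3}$, and the total cost is $T^{1/3}$.

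Misspecification breaks this argument. A customer who is on the borderline according to the linear model need not be on the borderline in truth, and a shock to her price can cost a constant. We show that $T^{1/3}$ is nevertheless the right answer.

### 1.1. Overview

We use the demand model and the ladder benchmark of Nambiar et al. (2019). A margin exponent $\alpha\in[0,1]$ limits how often the best linear price falls near the midpoint of two rungs. A bounded density gives $\alpha=1$, and $\alpha=0$ is no restriction.

We propose a *targeted price shock* (TPS) algorithm that does not need to know $\alpha$. Theorems 1 and 2 show that its regret is minimax optimal, up to logarithmic factors, jointly in the horizon, the rung spacing and the number of features. Theorems 3 and 4 treat polynomial-time policies. The table lists the best exponent of $T$ for a fixed ladder, allowing factors polynomial in $m$.

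| Feasible prices | Any policy | Polynomial-time policy |
|---|---|---|
| Interval (Nambiar et al. 2019) | $1/2$ | $1/2$ |
| Ladder, bounded density | $1/3$ | $1/2$ |
| Ladder, margin exponent $\alpha$ | $1/(2+\alpha)$ | $1-\alpha/2$ |
| Ladder, no margin condition | $1/2$ | $1$ |

The "bounded density" row stands for the class $\alpha=1$. The lower bounds for ladders in the last column are conditional on the hardness of sparse noisy parity. All other bounds are unconditional.

### 1.2. Background and Literature Review

With continuous prices, regret of order $\sqrt T$ is unavoidable even for a correct model without features (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Bu et al. (2022) study the present demand model with a Hölder feature effect and compare with the true optimal price. Their rates are never below $\sqrt T$. Xu and Wang (2022) compete with linear pricing rules under binary purchases, at the rate $T^{2/3}$.

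Pricing on a ladder with $N$ rungs is a contextual bandit problem. General methods for competing with a policy class (Beygelzimer et al. 2011, Agarwal et al. 2014) lead to regret of order $\sqrt{NmT}$ for rounded linear rules, up to logarithms. This is the best earlier guarantee we know for our benchmark. Regression-based methods for misspecified rewards compare with the unrestricted optimum and pay a term linear in $T$ (Foster et al. 2020, Krishnamurthy et al. 2021).

Margin conditions give rates below $\sqrt T$ when rewards are linear (Goldenshluger and Zeevi 2013) or smooth (Hu et al. 2022). The batch rate $n^{-(1+\alpha)/(2+\alpha)}$ is familiar from classification and treatment choice (Tsybakov 2004, Kitagawa and Tetenov 2018; see also Crippa 2024). There the margin condition concerns the true reward differences, and the comparison is with an optimal rule. Our condition concerns only the linear approximation, and our benchmark need not be optimal even among rounded linear rules.

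Several ingredients come from earlier work.

- Randomizing near a cutoff is the tie-breaker design. Owen and Varian (2020) show in a linear model that its cost is quadratic in the width of the window.
- Cohen et al. (2016) use price rounding to identify demand empirically.
- Our slope estimator is a regularized version of the RPS estimator.
- Sampling a leader and a challenger follows Kalyanakrishnan et al. (2012). Randomizing informatively among surviving actions appears in Krishnamurthy et al. (2018) and Saha (2021).
- Our first lower bound adapts the uninformative price of Broder and Rusmevichientong (2012).
- Our hardness proof uses the correlation between majority and parity, as in Kalai et al. (2008).

**Notation.** For a function $g$ of the features, $\|g\|=(\mathrm E\,g(x)^2)^{1/2}$. We set $k=m+1$ and $L=\log(eTN)$. The letter $C$ denotes a constant that depends only on the number $K$ in Assumption 1 and may change between occurrences. We write $X\lesssim Y$ if $X\le CL^{a}Y$ for an absolute constant $a$.

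## 2. Model

In each period $t=1,\dots,T$ the seller observes features $x_t\in[-1,1]^m$, with $m\ge1$. She picks a price $p_t$ from the ladder $0<q_1<\dots<q_N$, with $N\ge2$, and observes the demand
$$d_t=bp_t+f(x_t)+\epsilon_t .$$
The pairs $(x_t,\epsilon_t)$ are IID, and the second-moment matrix $M$ of $(1,x_t)$ is positive definite. The seller does not know $b$, $f$ or the distributions. Her price may depend on past observations, the current features and a private random seed.

**Assumption 1.** For a known constant $K\ge2$:

1. $b\in I:=[-K,-1/K]$, and $f$ is measurable with $|f|\le K$.
2. $q_N\le K$, and $\delta\le q_{i+1}-q_i\le K\delta$ for all $i$.
3. $\mathrm E[e^{\theta\epsilon_t}\mid x_t]\le e^{K^2\theta^2/2}$ for all real $\theta$.
4. $\mathbb P(|\ell(x_t)|>Ku\|\ell\|)\le2e^{-u^2}$ for every affine function $\ell$ and every $u>0$.

Item 3 strengthens the bounded-variance assumption of Nambiar et al. Item 4 serves only to track the dependence on $m$. It holds automatically if $K\ge2\sqrt{k/\lambda_{\min}(M)}$. By Hoeffding's inequality, it also holds with an absolute $K$ when the coordinates are independent and their variances are bounded below by an absolute constant.

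### 2.1. Benchmark and Regret

The best unconstrained price is $\tilde p(x)=-f(x)/(2b)$. Let $\ell^*$ be the $L^2$ projection of $\tilde p$ on the affine functions. It is the price recommended by the best linear demand model. Let $Q$ round a number to the nearest rung, with ties rounded up. The benchmark rule is $\pi^*=Q\circ\ell^*$.

A pricing rule $\pi$ earns $R(\pi)=\mathrm E[\pi(x)(f(x)+b\pi(x))]$ per period, and
$$\mathrm{Regret}(T)=T\,R(\pi^*)-\sum_{t=1}^T\mathrm E[p_td_t].$$

We call the midpoints $(q_i+q_{i+1})/2$ *thresholds*, and write $\mathrm{dist}(y)$ for the distance from $y$ to the nearest threshold.

**Assumption 2.** For some $\alpha\in[0,1]$ and all $y>0$,
$$\mathbb P\big(\mathrm{dist}(\ell^*(x_t))\le y\big)\le K(y/\delta)^\alpha .$$

This always holds with $\alpha=0$. If $\ell^*(x_t)$ has a bounded density, it holds with $\alpha=1$ after enlarging $K$.

### 2.2. The Effect of Rounding under Model Misspecification

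The approximation error $\tilde p-\ell^*$ is orthogonal to affine prices, so it drops out of any revenue comparison between them. It is not orthogonal to rounded prices.

For example, take the ladder $\{1,2\}$, a known slope $b=-1$, a feature $x$ uniform on $\{-1,0,1\}$, and
$$\tilde p(x)=\tfrac32+\tfrac x3+\tfrac{2-3x^2}{12},\qquad\text{so that}\qquad \ell^*(x)=\tfrac32+\tfrac x3 .$$
At $x=0$ the benchmark charges $2$, which earns $1/3$ more than charging $1$. By the central limit theorem, the least squares estimate of $\ell^*(0)$ is below $3/2$ with probability tending to $1/2$. Rounding this consistent estimate therefore has linear regret. A good policy must also use the data to compare the revenues of nearby rules.

## 3. Targeted Price Shock Algorithm

The TPS algorithm builds one candidate rule for each trial value of the slope. It then randomizes between two candidates whose slopes are plausible and whose revenues cannot yet be told apart. A customer receives a shock only if these two candidates disagree about her price.

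Let $G\subset I$ be a grid of at most $KT+1$ points such that every point of $I$ is within $1/T$ of $G$. Let $\gamma=C_0L$, where $C_0\ge K$ is a tuning constant. For a block $S$ of $n$ past periods and a trial slope $\beta$, define
$$\|g\|_S^2=\frac1n\sum_{s\in S}g(x_s)^2,\qquad \hat R_S(\pi;\beta)=\frac1n\sum_{s\in S}\pi(x_s)\big[d_s+\beta(\pi(x_s)-p_s)\big].$$
Ties in the algorithm are broken by a fixed measurable rule.

---

**Algorithm 1** Targeted Price Shock (TPS) algorithm.

In period $t$, let $n=\lfloor(t-1)/2\rfloor$. If $n<\gamma^2k$, charge $q_1$ and set $\Delta p_t=0$. Otherwise call the period *active*, set $F=\{1,\dots,n\}$, $V=\{n+1,\dots,2n\}$ and $r_t=\gamma\sqrt{k/n}$, and do the following.

1. **Slope.** Set
$$J_t=1+\sum_{s<t}\Delta p_s^2,\qquad \hat b_t=\mathrm{Proj}\Big(J_t^{-1}\sum_{s<t}\Delta p_sd_s,\;I\Big),\qquad\eta_t=\frac{\gamma}{\sqrt{J_t}},$$
and $G_t=\{\beta\in G:|\beta-\hat b_t|\le2\eta_t\}$.

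2. **Regression.** For each $\beta\in G$, let $\hat\ell_\beta$ be an affine least squares fit of $(d_s-\beta p_s)/(-2\beta)$ on $x_s$ over $s\in F$.

3. **Tuning.** Let $\ell_\beta$ maximize $\hat R_F(Q\circ\ell;\beta)$ over affine $\ell$ with $\|\ell-\hat\ell_\beta\|_F\le r_t$. The *candidate* for $\beta$ is $\pi_\beta=Q\circ\ell_\beta$.

4. **Leader.** Let $\pi_t^+$ maximize $\hat R_V(\pi_\beta;\hat b_t)$ over $\beta\in G_t$.

5. **Challenger.** Define
$$W_t(y)=2K\eta_t\min\{y,\,y^2/\delta\}+\gamma y/\sqrt n+\gamma^2/n .$$
Call $\pi_\beta$ a *contender* if $\beta\in G_t$ and
$$\hat R_V(\pi_t^+;\hat b_t)-\hat R_V(\pi_\beta;\hat b_t)\le W_t(\|\pi_\beta-\pi_t^+\|_V).$$
Let $\pi_t^-$ be a contender farthest from $\pi_t^+$ in $\|\cdot\|_V$.

6. **Price.** Charge $\pi_t^+(x_t)$ or $\pi_t^-(x_t)$ according to a fair coin. Set $\Delta p_t=p_t-\frac12(\pi_t^+(x_t)+\pi_t^-(x_t))$.

---

The set $G_t$ is nonempty because $\eta_t\ge1/T$, and the leader is always a contender.

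### 3.1. An Upper Bound on Regret

Define
$$A_T=\min\Big\{\sqrt T,\;\delta^{-2}(T\delta^4)^{\frac1{2+\alpha}}\Big\},\qquad B_T=m\Big(\frac{T\delta^2}{m}\Big)^{\frac{2-\alpha}4}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and $C_0$ is a large enough constant depending only on $K$. Then Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\lesssim A_T+B_T+m .$$

For $\alpha=1$, the sum $A_T+B_T$ is the rate in the abstract. On a fixed ladder its leading term is $T^{1/3}$, with no dependence on $m$. For $\alpha=0$ the bound is $\sqrt T+\delta\sqrt{mT}+m$, so a finer ladder costs no polynomial factor in $N$.

The proof, in Appendix A.1, never needs the slope to be learned at any prescribed rate. Suppose that shocks near the thresholds are expensive. Then the data separate the candidates by revenue, the contenders nearly agree, and the remaining uncertainty about $b$ matters little. Suppose instead that the contenders disagree often. Then their revenues are close, and randomizing between them is both cheap and informative.

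In either case the regret is controlled by the total squared shock $J_{T+1}$. This quantity limits its own growth, because a large $J_t$ shrinks the set of plausible slopes.

**Remark 1.** For $\alpha=1$ and a fixed ladder and dimension, the proof bounds the expected number of nonzero shocks by $T^{2/3}$, up to logarithms. The ladder version of RPS uses the same order of shocks. TPS differs in which customers receive them.

### 3.2. A Lower Bound on Regret

The *uniform ladder* has $N$ evenly spaced rungs from $1$ to $2$, so that $\delta=1/(N-1)$.

**Theorem 2.** *There are absolute constants $K_0$ and $c_0>0$ with the following property. Let $N\ge2$, $\alpha\in[0,1]$ and $T\ge m^2$. For every policy on the uniform ladder, some instance satisfying Assumptions 1 and 2 with $K=K_0$ has*
$$\mathrm{Regret}(T)\ge c_0(A_T+B_T+m).$$

The proof is in Appendix A.2. In all of its instances the benchmark charges the truly best rung, so the bound does not rest on a weakness of the benchmark.

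The term $A_T$ is the cost of learning the slope. For $\alpha>0$ it falls below $\sqrt T$ once the ladder has fewer than about $T^{1/4}$ rungs. For $\alpha=1$ we prove this part of the bound with features uniform on the cube. The term $B_T$ is a cost of misspecification, and its construction uses a known slope.

### 3.3. Polynomial-Time Policies

The tuning step can be carried out by enumerating the cells of a hyperplane arrangement, in time $(TN)^{O(m)}$. This is polynomial for fixed $m$ only. Without that step we obtain the following.

**Theorem 3.** *Replace step 3 by $\ell_\beta=\hat\ell_\beta$. The resulting policy uses a number of arithmetic operations polynomial in $m$, $N$ and $T$. Under the conditions of Theorem 1, it satisfies*
$$\mathrm{Regret}(T)\lesssim m^{\alpha/2}\,T^{1-\alpha/2}.$$

Improving this exponent would solve a problem that is believed to be hard. In the *noisy $j$-parity problem*, one receives independent examples $(z,Y)$. Here $z$ is uniform on $\{\pm1\}^{m-1}$, and $Y$ equals $\prod_{i\in U}z_i$ with its sign flipped independently with probability $1/4$. The task is to find the unknown set $U$ of size $j$. The best known algorithms take time $m^{\Theta(j)}$ (Valiant 2015), and it is a standard conjecture that the exponent must grow with $j$.

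**Theorem 4.** *Fix a uniform ladder, a rational $\alpha\in[0,1]$, and constants $a,\varepsilon>0$. Suppose a policy runs in time polynomial in $m$ and $T$ and has regret $O(m^aT^{1-\alpha/2-\varepsilon})$ on every instance satisfying Assumptions 1 and 2 with $K=K_0$. Then there is a constant $a'$ such that, for every odd $j\ge3$, noisy $j$-parity can be solved with probability at least $2/3$ in time $O_j(m^{a'})$.*

**Remark 2.** The $T^{2/3}$ bound in Theorem 3 of Nambiar et al. (2019) is stated for a polynomial-time policy and has no margin condition. By Theorem 4 with $\alpha=0$, it cannot hold in that generality unless the conjecture fails. Our reduction is unaffected by the two extra end rungs that their policy may use. The step at issue is in their Appendix C.4, where an estimate for the unrounded greedy price is applied to the rounded one.

## 4. Conclusion

Under a misspecified linear demand model, a price ladder lowers the minimax regret from $\sqrt T$ to $T^{1/3}$ when the best linear price has a bounded density. The gain comes from shocking only those prices on which two statistically indistinguishable rules disagree. In high dimension, the full gain appears to be out of reach in polynomial time.

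These results concern the cost of learning relative to a benchmark on the same ladder. They do not say that a ladder earns more than continuous prices. We have not optimized logarithmic factors or tested the algorithm numerically. Heavy-tailed noise and non-IID features remain open.

## Appendix A. Proofs for Theoretical Analysis

**Notation.** Let $\mathcal H_{t}$ be the history through period $t$. Define
$$\rho=\sqrt{m/T},\qquad\psi(r)=r^2+\delta^{2-\alpha}r^\alpha,$$
$$\mathrm{err}_S(\pi,\pi')=\hat R_S(\pi;b)-\hat R_S(\pi';b)-R(\pi)+R(\pi').$$
The function $\psi$ is increasing, and $\psi(\theta r)\le\theta^2\psi(r)$ for $\theta\ge1$.

### A.1. Proof of Theorem 1

By Lemma 2, each active period has an $\mathcal H_{t-1}$-measurable event $\mathcal E_t$ of probability at least $1-C/T$ on which the following hold.

- **(a)** $|\hat b_t-b|\le\eta_t$.
- **(b)** $\|\ell\|\le2\|\ell\|_F$ for all affine $\ell$, and $\|\hat\ell_\beta-\ell^*\|_F\le\frac12(r_t+\gamma|\beta-b|)$ for all $\beta\in G$.
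- **(c)** $|\mathrm{err}_F(Q\circ\ell,\pi^*)|\le r_t\|Q\circ\ell-\pi^*\|+r_t^2$ for all affine $\ell$.
- **(d)** Any two candidates $\pi,\pi'$ satisfy
$$|\mathrm{err}_V(\pi,\pi')|\le\frac{\gamma\|\pi-\pi'\|_V}{\sqrt n}+\frac{\gamma^2}n,\qquad\|\pi-\pi'\|_V^2\le2\|\pi-\pi'\|^2+\frac{\gamma^2}n .$$

The conditional expected regret of any period is at most $C$. Hence the inactive periods and the events $\mathcal E_t^c$ contribute $\lesssim m$ in total. We write $\sum'X_t$ for $\mathrm E\sum_{t\text{ active}}\mathbf 1_{\mathcal E_t}X_t$.

Active periods have $n\ge t/4$. Summing over them gives
$$\sum_tr_t^2\lesssim m,\qquad\sum_t\psi(r_t)\lesssim T\psi(\rho).\tag{1}$$
Also, by direct substitution,
$$\sqrt{mT\psi(\rho)}\le m+B_T.\tag{2}$$

**Step 1: the candidate for the true slope.** By (b), every $\beta\in G$ satisfies
$$\|\ell_\beta-\ell^*\|\le3r_t+\gamma|\beta-b|.\tag{3}$$
Let $\beta^\circ\in G$ be within $1/T$ of $b$, and let $\pi_t^\circ$ be its candidate. Since $\gamma/T\le r_t$, (b) shows that $\ell^*$ is feasible in the tuning problem for $\beta^\circ$. Replacing $\beta^\circ$ by $b$ changes $\hat R_F$ by at most $K^2/T$. Therefore
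$$\hat R_F(\pi_t^\circ;b)\ge\hat R_F(\pi^*;b)-2K^2/T .$$
By (c), (3) and Lemma 1,
$$R(\pi^*)-R(\pi_t^\circ)\le r_t\|\pi_t^\circ-\pi^*\|+r_t^2+2K^2/T\lesssim r_t\sqrt{\psi(r_t)} .$$
The Cauchy–Schwarz inequality, (1) and (2) give
$${\sum}'\big(R(\pi^*)-R(\pi_t^\circ)\big)\lesssim m+B_T.\tag{4}$$

**Step 2: the leader and the challenger.** For two candidates, replacing $b$ by $\hat b_t$ changes $\hat R_V(\pi;\cdot)-\hat R_V(\pi';\cdot)$ by
$$(\hat b_t-b)\,\frac1n\sum_{s\in V}\big(\pi(x_s)-\pi'(x_s)\big)\big(\pi(x_s)+\pi'(x_s)-p_s\big).$$
The last factor is at most $2K$ in absolute value. Put $y=\|\pi-\pi'\|_V$. The average of $|\pi-\pi'|$ over $V$ is at most $y$. It is also at most $y^2/\delta$, because distinct rungs differ by at least $\delta$. So (a) and (d) give
$$\big|\hat R_V(\pi;\hat b_t)-\hat R_V(\pi';\hat b_t)-R(\pi)+R(\pi')\big|\le W_t(\|\pi-\pi'\|_V).\tag{5}$$

Let $y_t=\|\pi_t^+-\pi_t^-\|_V$. By (a), $\beta^\circ\in G_t$. There are two cases.

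- If $\pi_t^\circ$ is not a contender, (5) gives $R(\pi_t^+)>R(\pi_t^\circ)$.
- If it is a contender, it lies within $y_t$ of the leader, and its estimated revenue is no larger. Then (5) gives $R(\pi_t^\circ)-R(\pi_t^+)\le W_t(y_t)$.

The challenger is a contender, so (5) also gives $R(\pi_t^+)-R(\pi_t^-)\le2W_t(y_t)$. In both cases,
$$R(\pi_t^\circ)-\mathrm E[p_td_t\mid\mathcal H_{t-1}]=R(\pi_t^\circ)-\tfrac12\big(R(\pi_t^+)+R(\pi_t^-)\big)\le2W_t(y_t).\tag{6}$$

**Step 3: summing the widths.** Let
$$v_t=\mathrm E[\Delta p_t^2\mid\mathcal H_{t-1}]=\tfrac14\|\pi_t^+-\pi_t^-\|^2,\qquad\bar J=\mathrm E\,J_{T+1}.$$
By (d), $y_t^2\le8v_t+\gamma^2/n$. Since $\Delta p_t^2=J_{t+1}-J_t$ and $J_{t+1}\le K^2J_t$, comparison with an integral gives
$$\sum_t\frac{\Delta p_t^2}{\sqrt{J_t}}\le2K\sqrt{J_{T+1}},\qquad\sum_t\frac{\Delta p_t^2}{J_t}\le K^2\log J_{T+1}.$$
Take expectations, using that $J_t\ge1$ is $\mathcal H_{t-1}$-measurable. We obtain
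$${\sum}'y_t^2\lesssim\bar J,\qquad{\sum}'\eta_ty_t^2\lesssim\sqrt{\bar J},\qquad{\sum}'\eta_t^2y_t^2\lesssim1 .$$
By Cauchy–Schwarz, $\sum'\eta_ty_t\lesssim\sqrt T$ and $\sum'y_t/\sqrt n\lesssim\sqrt{\bar J}$. Because $1\le\bar J\le CT$ and $\delta\le K$, it follows that
$${\sum}'W_t(y_t)\lesssim\min\big\{\sqrt T,\;\sqrt{\bar J}/\delta\big\}.\tag{7}$$
If $T\delta^4\le1$, then $A_T=\sqrt T$, and (4), (6) and (7) prove the theorem.

**Step 4: the total squared shock.** Suppose $T\delta^4>1$, and set $h=\delta(T\delta^4)^{-1/(2+\alpha)}$. Then
$$h\le\delta,\qquad T\psi(h)\le2h^{-2},\qquad A_T=1/(h\delta).$$
The periods with $J_t\le h^{-2}$ add at most $h^{-2}+K^2$ to $J_{T+1}$. The events $\mathcal E_t^c$ add at most $C$ to $\bar J$.

In the remaining active periods, $\eta_t\le\gamma h$, and every $\beta\in G_t$ is within $3\eta_t$ of $b$. Applying (3) and Lemma 1 to the leader and to the challenger gives $v_t\lesssim\psi(h)+\psi(r_t)$. By (1), $\bar J\lesssim h^{-2}+T\psi(\rho)$, so
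$$\sqrt{\bar J}/\delta\lesssim A_T+\sqrt{T\psi(\rho)}/\delta .$$

If $\delta\sqrt m\le1$, then $\rho\le\delta(T\delta^4)^{-1/2}\le h$, and the last term is at most $\sqrt2A_T$. Otherwise $1/\delta<\sqrt m$, and by (2) the last term is at most $m+B_T$. Together with (4), (6) and (7), this proves the theorem. □

### A.2. Proof of Theorem 2

We first reduce the statement to two bounds.

- If $T\delta^2<m$, then $T\delta^4<m^2/T\le1$, so $B_T\le m\le\sqrt T=A_T$.
- If $T\delta^2\ge m$, then $m\le B_T$.
- If $m=1$, then $B_T\le T^{(2-\alpha)/4}\le T^{1/(2+\alpha)}\le A_T$.

It therefore suffices to prove a bound of order $A_T$ in general, and a bound of order $B_T$ when $m\ge2$ and $\rho\le\delta$.

Throughout, the noise is standard normal and $x=(2u-3,z)$. Here $u\in[1,2]$, and $z$ is independent of $u$ and uniform on $[-1,1]^{m-1}$. Every law of $u$ below has variance at least $1/24$, and $|f|$, $|b|$ and $1/|b|$ are bounded by absolute constants. So Assumption 1 holds with an absolute $K$.

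Every instance will satisfy $Q(\ell^*)=Q(\tilde p)$ almost surely. The regret is then $\mathrm E\sum_tg(p_t,x_t)$, where
$$g(p,x)=|b|\big[(p-\tilde p)^2-(Q(\tilde p)-\tilde p)^2\big]\ge0 .$$
If $\tilde p\in[1,2]$, then $|Q(\tilde p)-\tilde p|=\delta/2-\mathrm{dist}(\tilde p)$. Also $|p-Q(\tilde p)|\le(p-Q(\tilde p))^2/\delta$. All our instances have $|b|\ge1$, so for such $\tilde p$,
$$g\ge\frac{2\,\mathrm{dist}(\tilde p)}{\delta}\,(p-Q(\tilde p))^2,\qquad g\ge(p-\tilde p)^2-\frac{\delta^2}4.\tag{8}$$

#### Part 1: the term $A_T$

For $\mu\in(0,1/8]$ and a function $\phi$, let $\kappa=2\mu/(1-2\mu)\le3\mu$. Consider two instances:
$$\text{0: }\ b=-1,\ f=2u;\qquad\qquad\text{1: }\ b=-1-\kappa,\ f=2u+\kappa\phi(u).$$
Their best prices are $\tilde p_0=u$ and $\tilde p_1=u-\mu(2u-\phi(u))$. Their mean demands differ by $\kappa(\phi(u)-p)$. The Kullback–Leibler divergence between the two laws of the history, including the seed, therefore satisfies
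$$\mathrm{KL}\le\tfrac92\mu^2\,\mathrm E_0\sum_t(p_t-\phi(u_t))^2.\tag{9}$$
If $\mathrm{KL}\le1/2$, Pinsker's inequality shows that the two laws of the past have common mass at least $1/2$ in each period. Since $x_t$ is independent of the past, this gives
$$\mathrm{Regret}_0+\mathrm{Regret}_1\ge\tfrac T2\,\mathrm E\min_p\big(g_0(p,x)+g_1(p,x)\big).\tag{10}$$

*Fine ladders: $T\delta^4<2^{-16}$.* Let $u$ be uniform, $\phi(u)=u$ and $\mu=T^{-1/4}/8$, so that $\delta<\mu/2$. Both best prices are affine with density at most $2$, so Assumption 2 holds.

By (8) and (9), $\mathrm{KL}\le\frac92\mu^2\mathrm{Regret}_0+\frac14$. Thus either $\mathrm{Regret}_0\ge1/(18\mu^2)$ or (10) applies. For $u\ge3/2$ both best prices lie in $[1,2]$, and (8) gives
$$g_0+g_1\ge\mu^2/2-\delta^2/2\ge\mu^2/4 .$$
In either case one of the regrets is at least a constant times $\sqrt T$.

*Coarse ladders: $T\delta^4\ge2^{-16}$.* Set
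$$\mu=2^{-11}\delta(T\delta^4)^{-1/(2+\alpha)}\le\delta/8,\qquad w=\tfrac12(8\mu/\delta)^\alpha .$$
The number $c_1=Tw\mu^2\delta^2$ lies between $2^{-34}$ and $1/18$.

Let $u=\tau+v$, where $\tau$ is a uniformly random threshold and $v$ is independent of $\tau$. With probability $w$, let $v$ be uniform on the *window* $[-2\mu,2\mu]$. Otherwise let it be uniform on the rest of $[-\delta/2,\delta/2]$. For $\alpha=1$, this makes $u$ uniform on $[1,2]$.

Let $\lambda(u)$ be the affine least squares fit of $Q(u)$, conditional on $v$ lying outside the window. Under this conditioning, $Q(u)-u=\mathrm{sign}(v)\delta/2-v$ has mean zero. Its covariance with $u$ is $\mathrm E[|v|(\delta/2-|v|)]\in[0,\delta^2/16]$, and
$$\mathrm{Var}(u)\ge\frac{1-\delta^2}{12}+\frac{\delta^2}{12}=\frac1{12}.$$
Hence $\lambda(u)=u+\omega(u-3/2)$ with $0\le\omega\le3\delta^2/4$. In particular, $|\lambda(u)-u|\le\delta/2$.

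Define $\phi=\lambda$ inside the window and $\phi=Q$ outside it. Then $\phi-\lambda$ is orthogonal to all affine functions, so
$$\ell_1^*=u-\mu(2u-\lambda(u)).$$
Both $2u-\lambda(u)$ and $2u-Q(u)$ lie in $[1,2]$. Thus $\ell_1^*$ and $\tilde p_1$ lie in $[u-2\mu,u-\mu]$. They are equal inside the window, and outside it both round to $Q(u)$. So $Q(\ell_1^*)=Q(\tilde p_1)$.

To check Assumption 2, note that $\ell_0^*$ and $\ell_1^*$ are affine in $u$ with slopes in $[1/2,1]$. Given $\tau$ and $y\le\delta/2$, the event $\mathrm{dist}(\ell_i^*)\le y$ is covered by three intervals of values of $v$, each of length $4y$. Each interval has probability at most
$$8y/\delta+w\min\{1,y/\mu\}\le12(y/\delta)^\alpha .$$

We now bound the divergence. Outside the window, (8) gives $(p-\phi)^2\le\delta g_0/(4\mu)$. Inside it,
$$(p-\phi)^2\le2(p-u)^2+\delta^2/2\le2g_0+\delta^2 .$$
Since $\delta/(4\mu)\ge2$, (9) yields
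$$\mathrm{KL}\le\tfrac98\mu\delta\,\mathrm{Regret}_0+\tfrac92c_1 .$$
So either $\mathrm{Regret}_0\ge2/(9\mu\delta)$ or (10) applies.

For $0<v\le\mu/2$, the two instances have different best rungs, and both best prices are at distance at least $v$ from every threshold. By (8), $g_0+g_1\ge2\delta v$ for every price. The density of $v$ in the window is $w/(4\mu)$, so the right side of (10) is at least
$$\frac{Tw\delta\mu}{32}=\frac{c_1}{32\mu\delta}.$$
Since $1/(\mu\delta)\ge A_T$, Part 1 is complete.

#### Part 2: the term $B_T$

Let $m\ge2$, $\rho\le\delta$ and $b=-1$. For a small absolute constant $c\le1/32$, set
$$r=c\rho,\qquad w=\tfrac12(r/\delta)^\alpha,\qquad\zeta=r/\sqrt w .$$
Then $\zeta\le\sqrt{2r\delta}\le\delta/4$, so $2r+\zeta<\delta/2$.

Fix a threshold $\tau$. Let $u=\tau$ with probability $w$, and otherwise let $u$ be uniform on $\{1,2\}$. Put $\iota(u)=(\mathbf 1\{u=\tau\}-w)/(1-w)$. Then $\iota(\tau)=1$, $|\iota|\le1$, $\mathrm E\iota=0$ and $\mathrm E\iota^2\le2w$. Let
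$$\chi(y)=\mathrm{sign}(y)\max\{0,\,1-||y|-1|\}.$$
This function is odd and 1-Lipschitz, and it vanishes outside $(-2,2)$. For a unit vector $\sigma\in\mathbb R^{m-1}$, define an instance by
$$Z=\sigma^{\mathsf T}z,\qquad\tilde p=u+rZ+\zeta\,\iota(u)\chi(Z),\qquad f=2\tilde p .$$
Since $T\ge m^2$, we have $|rZ|\le c$, so $f$ is bounded.

Because $\mathrm E\iota=\mathrm E\chi(Z)=0$, the last term of $\tilde p$ is orthogonal to all affine functions. Hence $\ell^*=u+rZ$. If $|Z|\ge2$, then $\tilde p=\ell^*$. If $0<|Z|<2$, both are within less than $\delta/2$ of $u$, and for $u=\tau$ they lie on the same side of $\tau$. So $Q(\ell^*)=Q(\tilde p)$ almost surely.

The variable $Z$ is symmetric and log-concave with variance $1/3$. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). Thus $Z$ has a unimodal density bounded by $\sqrt3$. With Chebyshev's inequality this gives $\mathbb P(1/12\le|Z|\le1)\ge1/3$, so $\mathrm E|\chi(Z)|\ge1/36$.

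To check Assumption 2, fix $u$ and $y\le\delta/4$. For each threshold other than $u$, compare its $y$-neighborhood with the interval at distances between $\delta/4$ and $\delta/2$ from it, on the side of $u$. These intervals are disjoint, and the density of $\ell^*$ is at least as large on them. So the neighborhoods have total probability at most $8y/\delta$. The threshold $u=\tau$ adds at most $w\min\{1,4y/r\}\le2(y/\delta)^\alpha$.

Let $S_t(z)$ be the sign of $p_t-\tau$ that the policy would choose, given its past and its seed, if $u_t=\tau$ and $z_t=z$. By (8), when $u=\tau$,
$$g\ge\delta\zeta\big(|\chi(Z)|-S_t(z)\chi(Z)\big).$$
Put $\Phi_t(\sigma)=\mathrm E_z[S_t(z)\chi(\sigma^{\mathsf T}z)]$. The regret of period $t$ is then at least $w\delta\zeta\,(1/36-\mathrm E\Phi_t)$.

Draw $\sigma$ uniformly from the sphere. Let $\mathbb P$ be the joint law of $\sigma$ and the history. Let $\mathbb P_0$ be their joint law when demand is generated with $\tilde p=u$ regardless of $\sigma$. Then
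$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=2T\,\mathrm E\big(rZ+\zeta\iota\chi(Z)\big)^2\le5Tr^2\le10c^2(m-1).$$

For a fixed history, $\Phi_t$ is odd and 1-Lipschitz in $\sigma$. A centered 1-Lipschitz function on the unit sphere of $\mathbb R^{m-1}$ is sub-Gaussian with variance proxy $O(1/(m-1))$ (Vershynin 2018, Theorem 5.1.4). Under $\mathbb P_0$ the history is independent of $\sigma$, so
$$\mathrm E_0\,e^{\theta\Phi_t}\le e^{C_1\theta^2/(m-1)}$$
for an absolute constant $C_1$. The Donsker–Varadhan inequality gives
$$\mathrm E\Phi_t\le\inf_{\theta>0}\Big(\frac{10c^2(m-1)}\theta+\frac{C_1\theta}{m-1}\Big)=2c\sqrt{10C_1}.$$
For small $c$ this is at most $1/72$. The regret averaged over $\sigma$ is then at least $Tw\delta\zeta/72$. This is at least a constant times $T\delta\rho(\rho/\delta)^{\alpha/2}=B_T$. □

### A.3. Proof of Theorem 3

Each period requires at most $KT+1$ regressions and as many revenue and distance evaluations. This gives the running time. The regret bound is trivial for $m>T$, so assume $m\le T$.

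Lemma 2, inequality (3), and Steps 2 and 3 of Appendix A.1 hold without change. By (6) and (7), the regret of the active periods against $\pi_t^\circ$ is $\lesssim\sqrt T$. In place of Step 1, use (3) and Lemma 1 to get, on $\mathcal E_t$,
$$R(\pi^*)-R(\pi_t^\circ)\le C\,\mathrm E_x|\pi_t^\circ-\pi^*|\lesssim\min\Big\{\sqrt{\psi(r_t)},\,\frac{\psi(r_t)}\delta\Big\}\le2r_t+2\delta^{1-\alpha}r_t^\alpha .$$
The last inequality follows by treating $r_t>\delta$ and $r_t\le\delta$ separately. Summing over periods gives
$$\mathrm{Regret}(T)\lesssim m+\sqrt{mT}+m^{\alpha/2}T^{1-\alpha/2}.$$
For $m\le T$ the last term is the largest. □

### A.4. Proof of Theorem 4

We may assume that $a$ is an integer and $\varepsilon$ is rational. Fix an odd $j\ge3$ and a set $U$ of size $j$, and let $m\to\infty$. Set
$$T=m^{\lceil2(a+1)/\varepsilon\rceil},\qquad r=T^{-(1+\varepsilon)/2},$$
and let $w\in[r^\alpha/4,r^\alpha/2]$ be a power of $1/2$. For large $m$ we have $rj\le1/4$.

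For $z$ uniform on $\{\pm1\}^{m-1}$, let $Z=\sum_{i\in U}z_i$. Majority and parity on $j$ bits have correlation
$$\mathrm E\Big[\mathrm{sign}(Z)\prod_{i\in U}z_i\Big]=(-1)^{(j-1)/2}\,b_j,\qquad b_j=2^{1-j}\binom{j-1}{(j-1)/2}>0 .$$
Put $\Pi(z)=(-1)^{(j-1)/2}\prod_{i\in U}z_i$. After multiplying the labels by this known sign, the parity examples satisfy $\mathrm E[Y\mid z]=\Pi(z)/2$.

**A pricing instance.** Fix a threshold $\tau$, and let $x=(2u-3,z)$. Independently of $z$, let $u=\tau$ with probability $w$, and otherwise let $u$ be uniform on $\{1,2\}$. Demand is $2u-p+\delta Y'$, where $Y'\in\{\pm1\}$ and
$$\mathrm E[Y'\mid x]=\tfrac12\Pi(z)\mathbf 1\{u=\tau\}+2rZ.\tag{11}$$
Since $j\ge3$, the first term is orthogonal to all affine functions. Hence
$$\ell^*=u+\delta rZ,\qquad\tilde p=\ell^*+\tfrac\delta4\Pi(z)\mathbf 1\{u=\tau\}.$$
Assumption 1 holds with an absolute constant. So does Assumption 2, because $\mathrm{dist}(\ell^*)\ge\delta/4$ when $u\ne\tau$, $\mathrm{dist}(\ell^*)\ge\delta r$ when $u=\tau$, and $w\le r^\alpha$. We take $K_0$ large enough to cover these instances as well.

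When $u\ne\tau$, the benchmark charges the best rung. When $u=\tau$, the best rung on side $s\in\{\pm1\}$ of $\tau$ is $\tau+s\delta/2$. It earns $s\delta(\tilde p-\tau)$ plus a term that does not depend on $s$. The benchmark chooses $s=\mathrm{sign}(Z)$.

Define $S_t$ as in Appendix A.2. Since $(\mathrm{sign}(Z)-S_t)Z\ge0$,
$$\mathrm{Regret}(T)\ge\frac{w\delta^2}4\sum_{t=1}^T\big(b_j-\mathrm E[S_t(z)\Pi(z)]\big).$$
By hypothesis, $\mathrm{Regret}(T)/(Tw)=O(m^aT^{-\varepsilon/2})=O(1/m)$. For a uniformly random period $t$, it follows that $\mathrm E[S_t(z)\Pi(z)]\ge b_j-o(1)$.

**Simulation.** Delete the term $2rZ$ from (11). The divergence between the two laws of the history is at most $\frac43T(2rj)^2=o(1)$. So for large $m$, the modified environment has $\mathrm E[S_t(z)\Pi(z)]\ge b_j/2$.

This environment can be simulated without knowing $U$. In each period, draw $u$ and a parity example $(z,Y)$. Let $Y'=Y$ if $u=\tau$, and let $Y'$ be a fair sign otherwise.

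To test whether $i\in U$, simulate the policy up to a uniformly random period $t$. Draw a fresh example $(z,Y)$, and replace $z_i$ by a fresh random sign to obtain $z'$. Record $S_t(z')Y$.

- If $i\notin U$, then $(z',Y)$ is still a parity example, and the record has mean at least $b_j/4$.
- If $i\in U$, then $Y$ is independent of $z'$, and the mean is zero.

By Hoeffding's inequality, $O_j(\log m)$ independent repetitions for each $i$ recover $U$ with probability at least $2/3$. The running time is polynomial in $m$, with an exponent that does not depend on $j$. □

### A.5. Lemmas

**Lemma 1 (Stability of rounding).** *If $\ell$ is affine, $\|\ell-\ell^*\|\le r$ and $r\ge T^{-1/2}$, then $\|Q\circ\ell-\pi^*\|^2\lesssim\psi(r)$.*

*Proof.* Let $D=|\ell(x)-\ell^*(x)|$. The two rounded prices agree unless $\mathrm{dist}(\ell^*(x))\le D$, and they never differ by more than $D+K\delta$. By Assumption 1, $\mathbb P(D>Kr\sqrt L)\le2/T$. By Assumption 2,
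$$\|Q\circ\ell-\pi^*\|^2\le2r^2+2K^2\delta^2\Big(K\big(Kr\sqrt L/\delta\big)^\alpha+2/T\Big)\lesssim\psi(r).\qquad\square$$

**Lemma 2 (Concentration).** *If $C_0$ is large enough, then in each active period statements (a)–(d) hold with probability at least $1-C/T$.*

*Proof.* Except with probability $1/T$, all noise terms before period $t$ satisfy $|\epsilon_s|\le4K\sqrt L$. We intersect the events below with this one.

*(a)* In an active period $s$, write $\Delta p_s=\xi_su_s$, where $\xi_s$ is the fair sign and $u_s=\frac12(\pi_s^+(x_s)-\pi_s^-(x_s))$. In an inactive period, set $u_s=0$ and let $\xi_s$ be a fair sign as well. Put $e_s=b(p_s-\Delta p_s)+f(x_s)+\epsilon_s$. Then
$$\sum_{s<t}\Delta p_sd_s=b(J_t-1)+\sum_{s<t}u_s\,\xi_se_s .$$
Given $\mathcal H_{s-1}$ and $x_s$, the numbers $u_s$ and $p_s-\Delta p_s$ are fixed, and $\xi_se_s$ is centered and $C$-sub-Gaussian.

For such sequences, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/T$,
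$$\Big(\sum_{s<t}u_s\xi_se_s\Big)^2\le C^2J_t\log(T^2J_t).$$
Divide by $J_t^2$. Projection on $I$ cannot increase the error, so (a) follows.

*(b)* Define $\hat\ell_b$ as in step 2, with $\beta=b$. Its responses are $\ell^*(x_s)+\nu_s$, where
$$\nu_s=\tilde p(x_s)-\ell^*(x_s)-\epsilon_s/(2b).$$
The pairs $(x_s,\nu_s)$ are IID and do not involve the prices. The residual $\nu$ is orthogonal to affine functions. It is $C$-sub-Gaussian, because $\|\ell^*\|\le\|\tilde p\|\le K^2/2$.

For $\|\ell\|=1$, the variables $\ell(x)^2-1$ and $\ell(x)\nu$ are thus centered and sub-exponential. By Bernstein's inequality (Vershynin 2018, Theorem 2.8.1), each of their averages over $F$ exceeds $y\le1$ in absolute value with probability at most $2e^{-ny^2/C}$.

The unit sphere of affine functions has a $1/4$-net of size at most $9^k$. The supremum of the absolute value of a linear or quadratic form is at most twice its maximum on this net. Hence, with probability at least $1-1/T$, both averages are at most $C\sqrt{(k+L)/n}$ in absolute value for all $\|\ell\|=1$. Since $n\ge\gamma^2k$, this gives $\|\ell\|\le2\|\ell\|_F$ for all affine $\ell$.

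For $D=\hat\ell_b-\ell^*$, the normal equations give
$$\|D\|_F^2=\frac1n\sum_{s\in F}D(x_s)\nu_s\le C\sqrt{\frac{k+L}n}\,\|D\|_F .$$
So $\|D\|_F\le r_t/2$.

The responses for $\beta$ and for $b$ differ by at most $K^2|\beta-b||d_s|/2\le\gamma|\beta-b|/2$. Least squares is a contraction in $\|\cdot\|_F$, so (b) follows.

*(c)* The difference $\hat R_S(\pi;b)-\hat R_S(\pi';b)$ is the average over $S$ of
$$g_{\pi,\pi'}(x,\epsilon)=(\pi(x)-\pi'(x))\big(f(x)+\epsilon+b(\pi(x)+\pi'(x))\big).$$
This function has mean $R(\pi)-R(\pi')$ and second moment at most $C\|\pi-\pi'\|^2$.

Replace $\epsilon$ by $\epsilon\mathbf 1\{|\epsilon|\le4K\sqrt L\}$. The sample is unchanged, each mean moves by at most $C/T$, and the functions become bounded by $C\sqrt L$.

On $2n$ points, $Q\circ\ell$ is determined by $2n(N-1)$ linear inequalities in the $k$ coefficients of $\ell$. It therefore takes at most $(2nN)^k$ patterns. Lemma 3 with $\Lambda=CkL$ gives
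$$|\mathrm{err}_F(Q\circ\ell,\pi^*)|\le C\sqrt{kL/n}\,\|Q\circ\ell-\pi^*\|+CkL^{3/2}/n,$$
which implies (c).

*(d)* The candidates for all $\beta\in G$ are $\mathcal H_n$-measurable, and the pairs $(x_s,\epsilon_s)$ with $s\in V$ are independent of $\mathcal H_n$. Condition on $\mathcal H_n$. Apply Lemma 3 with $\Lambda=CL$ to the at most $|G|^2$ truncated functions $g_{\pi,\pi'}$, and separately to the differences $\pi-\pi'$.

The second application shows that each of $\|\pi-\pi'\|^2$ and $\|\pi-\pi'\|_V^2$ is at most twice the other plus $CL/n$. The first then gives
$$|\mathrm{err}_V(\pi,\pi')|\le C\sqrt{L/n}\,\|\pi-\pi'\|_V+CL^{3/2}/n .$$
These two facts imply (d). □

The last lemma is a standard relative deviation bound. We include a proof for completeness.

**Lemma 3 (Uniform deviations).** *Let a class of functions be bounded by $H$ and yield at most $\mathcal N$ distinct vectors on any $2n$ points. Let $P$ denote expectation and $P_n$ the average over $n$ IID points. For $\Lambda\ge1$, with probability at least $1-8\mathcal Ne^{-\Lambda}$, every $g$ in the class satisfies*
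$$|P_ng-Pg|\le C\Big(\sqrt{\Lambda Pg^2/n}+H\Lambda/n\Big),$$
*and each of $Pg^2$ and $P_ng^2$ is at most twice the other plus $41H^2\Lambda/n$.*

*Proof.* Suppose some $g$ violates
$$|P_ng-Pg|\le6\sqrt{\Lambda(P_ng^2+Pg^2)/n}.\tag{12}$$
Let $P_n'$ be the average over an independent sample. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|P_n'g-Pg|\le2\sqrt{Pg^2/n}$ and $P_n'g^2\le4Pg^2$. In that case
$$|P_ng-P_n'g|>2\sqrt{\Lambda(P_ng^2+P_n'g^2)/n}.$$

Condition on the $2n$ points and swap corresponding points of the two samples at random. By Hoeffding's inequality and a union bound, the last display holds for some $g$ with probability at most $2\mathcal Ne^{-\Lambda}$. So (12) fails with probability at most $4\mathcal Ne^{-\Lambda}$.

Apply the same bound to the class of squares, and use $g^4\le H^2g^2$:
$$|P_ng^2-Pg^2|\le6H\sqrt{\frac{\Lambda(P_ng^2+Pg^2)}n}\le\frac{P_ng^2+Pg^2}3+\frac{27H^2\Lambda}n .$$
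This proves the comparison of second moments. Substituting it into (12) proves the first claim. □
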